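# Sharp Load Allocation for Coded Federated Learning over Lossy Wireless Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coded federated learning assigns a load to each node and closes every training round at a deadline. Prakash et al. proved that a node's expected return is piecewise concave in its load, and used this to minimize the deadline at which the aggregate return reaches a target on average. We strengthen their result in two ways. First, for every erasure probability, all optimal loads lie in at most four pieces, which binary search identifies. The dependence of the optimization on the number of pieces thereby becomes logarithmic. Second, we determine the approximability of the formulation they left open, in which the target may be missed with probability at most $\delta\le 1/2$. A deterministic polynomial-time algorithm meets this constraint exactly, with a deadline at most $3/2$ times the optimum, and no smaller constant is achievable unless P = NP. For reliable links the factor improves to $1+\epsilon$. These guarantees hold for arbitrarily heterogeneous nodes and for exponentially small $\delta$.

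## I. Introduction

Synchronous federated learning in a multi-access edge computing (MEC) network advances at the pace of its slowest devices and links. The CodedFedL framework of Prakash et al. [1] lets the server stop waiting at a deadline and compensate for missing gradients with parity data. The designer must then choose the deadline and the number of data points that each node processes.

The main theorem of [1] gives the expected number of points that a node returns in time. This function of the load has roughly one concave piece for each packet transmission that fits before the deadline. On lossy links, [1] maximizes it by solving a program on every piece. The resulting design controls only the mean return, and [1, Section VI] leaves load optimization under an outage constraint open.

**Overview of Results**: We address both limitations within the delay model of [1].

- *Location of the Optimal Load*: Every piece can contain a local maximum. Nevertheless, a single-crossing property confines the global maximizers to four pieces, which can be found with logarithmically many closed-form evaluations (Theorem 1).
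- *Outage-Constrained Allocation*: At a given deadline, the best outage exponent can be approximated within a factor $1-\epsilon$. Extending the deadline by one packet time or an $\epsilon$ fraction, whichever is larger, recovers the loss. This gives a $3/2$-approximation of the optimal deadline (Theorem 2).
- *Matching Hardness*: The factor $3/2$ is the best possible unless P = NP (Theorem 3).

**Related Works**: Maximizing the expected return goes back to Reisizadeh et al. [2]. They proved it asymptotically optimal for many workers with parameters of constant order and no erasures. Sun et al. [3] wrote down a probability-constrained deadline problem and replaced the constraint by an expectation, as does [4] in the presence of communication delays. Yang et al. [5] maximize a success probability for workers with two possible speeds. Later work on coded federated learning, such as [6], studies convergence and privacy. We know of no earlier constant-factor guarantee for the outage-constrained deadline in the model of [1].

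Threshold probabilities of independent sums have been optimized with additive error by Li and Yuan [7], who relax the threshold, and by Daskalakis et al. [8] and De [9], who treat particular families of distributions. Our argument for constant $\delta$ follows their ideas of separating large from small summands and applying Poisson and Gaussian approximation. Small $\delta$ needs a different argument, which combines exponential tilting with geometric grouping in the spirit of [10]. We also use the estimator of Li and Shi [11] and a reliability inequality from [12]. Our reduction exploits the difficulty of computing tails of weighted Bernoulli sums, shown in [13].

Section II gives the model, Section III the algorithms, and Section IV their guarantees. Section V concludes, and the proofs are in the appendices.

**Table I: Main notation**

| Symbol | Meaning |
|---|---|
| $n$ | number of nodes, including the server |
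| $\ell_j,\ \tilde\ell_j$ | capacity and load of node $j$ |
| $m$ | target aggregate return |
| $t_\delta$ | least deadline with outage probability at most $\delta$ |

## II. Problem Setup and MEC Model

### A. Compute and Communication Models

Node $j\in[n]$ has a positive integer capacity $\ell_j$, computation parameters $\mu_j,\alpha_j>0$, a packet time $\tau_j>0$, and an erasure probability $p_j\in[0,1)$. Under load $\tilde\ell_j\in[0,\ell_j]$, its delay is

$$T_j=\frac{\tilde\ell_j}{\mu_j}\Big(1+\frac{E_j}{\alpha_j}\Big)+\tau_jN_j. \tag{1}$$

Here $E_j$ is exponential with mean one, and $N_j$ counts the downlink and uplink transmissions:

$$\mathbb P(N_j=\nu)=h_\nu=(\nu-1)(1-p_j)^2p_j^{\nu-2},\qquad \nu\ge2.$$

All these variables are independent. The return of node $j$ at deadline $t$ is $R_j=\tilde\ell_j\mathbf 1\{T_j\le t\}$, and $R=\sum_jR_j$. The target is an integer $1\le m\le\sum_j\ell_j$. In CodedFedL, $m$ is the total capacity of the clients, and the server's capacity is the maximum amount of parity data.

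### B. Expected Return

The problem in [1] is to minimize $t$ over real loads so that $\mathbb ER$ reaches $m$. It reduces to bisection on $t$ and a separate maximization for each node.

Fix a node and drop its index. Put $s=t/\tau$, $x=\tilde\ell/(\mu\tau)$, $X=\ell/(\mu\tau)$ and $\nu_m=\lceil s\rceil-1$. The theorem of [1] states that

$$F(x):=\frac{\mathbb ER_j}{\mu\tau}=\sum_{\nu=2}^{\nu_m}h_\nu\,x\big(1-e^{-\alpha(s-x-\nu)/x}\big)_+ . \tag{2}$$

The *breakpoints* $s-\nu_m,\dots,s-2$ divide $[0,s-2]$ into $\nu_m-1$ *pieces*, and $F$ is strictly concave on each. For $p=0$, the maximizer is given in closed form in [1].

### C. Outage Probability

For the outage problem, loads are integers, since they count data points. Given $\delta\in(0,1/2]$, define

$$P_{\rm out}(t;\tilde{\boldsymbol\ell})=\mathbb P(R<m),\qquad t_\delta=\min\{t:\ P_{\rm out}(t;\tilde{\boldsymbol\ell})\le\delta\text{ for some }\tilde{\boldsymbol\ell}\}.$$

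All inputs are rational and written in binary. Polynomial time therefore means, in particular, polynomial in $n$, $\log m$ and $\log(1/\delta)$.

## III. Proposed Load Allocation Schemes

### A. Maximizing the Expected Return

**Step 1**: By binary search, find the smallest breakpoint $b$ with $F(b+1)\le F(b)$.

**Step 2**: Maximize $F$ over the part of $[0,X]$ on which

$$\min\{b-2,\,X-1\}<x<b+2. \tag{3}$$

### B. Meeting an Outage Constraint

**Step 1**: For a trial deadline, replace the possible loads of each node by a short *menu* of options. An option $o$ belongs to one node and has an integer load $x_o\ge0$ and a rational failure probability $f_o\in(0,1]$. It returns $0$ with probability $f_o$, and $x_o$ otherwise.

**Step 2**: Choose a *selection* $S$, consisting of one option per node. Let $P(S)$ be the probability that its independent returns sum to less than $m$. We generate candidates by the following claim and estimate $P(S)$ for each.

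**Claim.** *Fix $\epsilon\in(0,1/2]$. Given explicit menus, $m$, and $\delta\in(0,2/3]$, one can compute a list of selections in deterministic polynomial time with the following property. If some selection $S^*$ has $P(S^*)\le\delta$, then some listed $S$ has $P(S)\le\delta^{1-\epsilon}$.*

The proof is in Appendix A.

**Step 3**: Bisect on the trial deadline. Then keep the loads and extend the final deadline $t$ by

$$\Delta=\max\Big(\{\epsilon t/2\}\cup\{\tau_j:\ p_j>0,\ 2\tau_j+1/\mu_j<t\}\Big). \tag{4}$$

## IV. Analyzing the Load Design

We begin with the expected return.

**Theorem 1.** *Let $0<p<1$ and $s>2$.*

*(a) For $0<x<s-2$, put $k=\lceil s-x\rceil-1$ and $\beta=\alpha/x$. Then*

$$F(x)=x(1-p)^2\big[G_k(p)-e^{-\beta(s-x-2)}G_k(pe^\beta)\big],$$

*where $G_k(r)=\frac{1-kr^{k-1}+(k-1)r^k}{(1-r)^2}$ for $r\ne1$, and $G_k(1)=\binom k2$.*

*(b) If $x>0$ and $F(x+1)\le F(x)$, then $F(y+1)<F(y)$ for every real $y\in[x+1,s-2)$.*

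*(c) Every maximizer of $F$ on $[0,X]$ satisfies (3). An optimal load is therefore found with $O(\log\nu_m)$ evaluations of (a) and at most four one-dimensional concave maximizations.*

The proof is in Appendix B. By comparison, the procedure of [1] solves up to $\nu_m-1$ concave programs, whose objectives have up to $\nu_m-1$ terms.

*Remark 1.* The function $F$ need not be unimodal. As $\alpha\to\infty$, it converges pointwise to $x\,\mathbb P(N<s-x)$, which rises along each piece and drops at its right endpoint. For large $\alpha$, every piece thus has an interior local maximum.

*Remark 2.* Mean-optimal loads can lose an unbounded factor under an outage constraint. Take one node with $p=0$, $\mu=\alpha=\tau=1$ and $\ell\gg m$. While the mean-optimal load is below capacity, it fails with probability $1/(1+r)>1/4$, where $r>0$ solves $e^{r-1}=1+r$. To reach $\delta=1/4$, this rule needs $t\ge\ell$, whereas $t_\delta\le2+(1+\ln4)m$.

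For the next result, let $\tau_{\max}=\max\{\tau_j:p_j>0\}$, with $\tau_{\max}=0$ if all links are reliable.

**Theorem 2.** *Fix a rational $\epsilon\in(0,1/2]$. The following tasks can be performed in deterministic polynomial time.*

*(a) Given $t$, either find loads with $P_{\rm out}(t;\tilde{\boldsymbol\ell})\le\delta^{1-\epsilon}$ or report correctly that $t<t_\delta$.*

*(b) Find loads and a deadline $\hat t$ such that*

$$P_{\rm out}(\hat t;\tilde{\boldsymbol\ell})\le\delta,\qquad \hat t\le\min\Big\{\tfrac32\,t_\delta,\ (1+\epsilon)t_\delta+\tau_{\max}\Big\}.$$

The proof is in Appendix C. Part (b) relaxes none of $m$, $\delta$ and the capacities, and its constant is optimal.

**Theorem 3.** *Unless P = NP, there is no $\epsilon>0$ for which a polynomial-time algorithm always outputs $\hat t\in[t_\delta,(3/2-\epsilon)t_\delta]$. This holds even if $m$ is the total client capacity, the server's link is reliable, and the clients differ only in their capacities.*

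The proof is in Appendix D.

## V. Conclusion

For every erasure probability, the expected return in CodedFedL is maximized within four pieces that can be located quickly. Under an outage constraint, the best polynomial-time approximation factor for the deadline is exactly $3/2$, assuming P ≠ NP.

The first algorithm is simple to implement. The second has a running time of very large degree, so it settles approximability but is not a practical scheduler. A fast algorithm with the same factor remains open. Our results concern the return in one round and make no claim about training convergence or privacy.

## References

[1] S. Prakash, S. Dhakal, M. Akdeniz, Y. Yona, S. Talwar, S. Avestimehr, and N. Himayat, "Coded computing for low-latency federated learning over wireless edge networks," *IEEE JSAC*, 2021. arXiv:2011.06223.

[2] A. Reisizadeh, S. Prakash, R. Pedarsani, and A. S. Avestimehr, "Coded computation over heterogeneous clusters," arXiv:1701.05973.

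[3] Y. Sun, J. Zhao, S. Zhou, and D. Gündüz, "Heterogeneous coded computation across heterogeneous workers," arXiv:1904.07490.

[4] Y. Sun, F. Zhang, J. Zhao, S. Zhou, Z. Niu, and D. Gündüz, "Coded computation across shared heterogeneous workers with communication delay," arXiv:2109.11246.

[5] C.-S. Yang, R. Pedarsani, and A. S. Avestimehr, "Timely-throughput optimal coded computing over cloud networks," arXiv:1904.05522.

[6] Y. Sun, J. Shao, Y. Mao, S. Li, and J. Zhang, "Stochastic coded federated learning: Theoretical analysis and incentive mechanism design," arXiv:2211.04132.

[7] J. Li and W. Yuan, "Stochastic combinatorial optimization via Poisson approximation," *STOC*, 2013.

[8] C. Daskalakis, A. De, I. Diakonikolas, A. Moitra, and R. A. Servedio, "A polynomial-time approximation scheme for fault-tolerant distributed storage," arXiv:1307.3621.

[9] A. De, "Boolean function analysis meets stochastic optimization: An approximation scheme for stochastic knapsack," arXiv:1712.00918.

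[10] N. Karmarkar and R. M. Karp, "An efficient approximation scheme for the one-dimensional bin-packing problem," *FOCS*, 1982.

[11] J. Li and T. Shi, "A fully polynomial-time approximation scheme for approximating a sum of random variables," arXiv:1303.6071.

[12] R. E. Barlow and F. Proschan, *Statistical Theory of Reliability and Life Testing*, 1975, Ch. 4.

[13] J. Kleinberg, Y. Rabani, and É. Tardos, "Allocating bandwidth for bursty connections," *SIAM J. Comput.*, 2000.

[14] L. Le Cam, "An approximation theorem for the Poisson binomial distribution," *Pacific J. Math.*, 1960.

[15] V. V. Petrov, *Limit Theorems of Probability Theory*, 1995.

[16] S. Karlin, *Total Positivity*, 1968.

## Appendix A: Proof of the Claim

Auxiliary notation is local to each appendix. A function on options is extended to selections by summation.

**Lemma 1.** *Let $a_1,\dots,a_d$ be a constant number of efficiently computable, polynomially bounded functions on options, called statistics. Let $\mathrm{sc}$ be a rational score on options. In polynomial time one can list selections so that, for every $S^*$, some listed $S$ satisfies $\mathrm{sc}(S)\ge\mathrm{sc}(S^*)$ and $|a_i(S)-a_i(S^*)|\le1$ for all $i$.*

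*Proof.* Replace each $a_i(o)$ by a multiple of $1/(4n)$ within $1/(2n)$ of it. There are polynomially many vectors of rounded sums. Process the nodes in order, and for each attainable vector keep a partial selection of maximum score. ∎

Fix $S^*$ with $P(S^*)\le\delta$. We will define a constant number of options, prefixes and grid values from $S^*$, each with polynomially many possibilities. The algorithm tries all possibilities and applies Lemma 1 to each, so it suffices to analyze the correct guess. To *pin* an option is to delete the rest of its menu. Stars mark quantities belonging to $S^*$.

Part 1 treats $\delta\le\delta_0$, where $\delta_0$ depends only on $\epsilon$. Part 2 treats $\delta>\delta_0$.

### 1) Small outage probabilities

Put

$$\omega=\frac1{\lceil22/\epsilon\rceil},\quad K=\omega^{-2},\quad \Lambda=\ln\frac1\delta,\quad \lambda=\frac\Lambda K,\quad \varphi=e^{-\lambda},\quad \rho=e^{\lambda/K}.$$

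We assume that $\Lambda$ is sufficiently large in terms of $K$, which defines $\delta_0$. The symbol $C_K$ denotes constants depending only on $K$. The *mass* of a set of options is the sum of their $f_o$.

Order the options with $f_o\le\varphi$ by nonincreasing load. The *head* $\mathcal H$ is the shortest prefix in which $S^*$ has mass at least $3K\varphi$, and $w$ is its last load. If no such prefix exists, let $\mathcal H$ contain all these options and put $w=0$. In both cases, $S^*\cap\mathcal H$ has mass at most $(3K+1)\varphi$, and

$$o\notin\mathcal H\ \Longrightarrow\ f_o>\varphi\ \text{ or }\ x_o\le w. \tag{5}$$

Use the score $\mathrm{sc}(o)=x_o\mathbf 1\{o\in\mathcal H\}$. The return of $S$ is $Y-D$. Here $D$ is the total load of its failed head options, and $Y$ is $\mathrm{sc}(S)$ plus its return outside the head. These two variables are independent. Define the nondecreasing function

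$$g(y)=\max_{r\in\{0,\dots,K\}}\varphi^r\,\mathbb P(Y^*<y+rw).$$

We will choose statistics that ensure

$$\mathbb E\,g(m+D)\le C_Ke^{4\lambda}\delta, \tag{6}$$

$$\mathbb P(Y<y)\le e^{17\omega\Lambda}\big(g(y)+\delta\big)\quad\text{for all integers }y. \tag{7}$$

Together these give $P(S)\le C_Ke^{17\omega\Lambda+4\lambda}\delta\le e^{22\omega\Lambda}\delta\le\delta^{1-\epsilon}$.

**Proof of (6).** For $0\le i<K^2$, let class $i$ consist of the options with $\rho^{-i-1}<f_o\le\rho^{-i}$. Options with $f_o\le\delta$ have no class. In each class, pin the first $2K$ members of $S^*\cap\mathcal H$, or all of them if there are fewer. Let $\mathcal P$ be the pinned set, and put $\mathcal U=(S\cap\mathcal H)\setminus\mathcal P$.

For $0\le i\le K^2$, let $\mathcal H_i$ be the longest prefix of $\mathcal H\setminus\mathcal P$ in which $S^*$ has mass at most $\rho^{-i}$. Use the statistic $\min\{\rho^if_o,3\}\mathbf 1\{o\in\mathcal H_i\}$. It sums to at most $2$ over $S$, so $S$ has mass at most $2\rho^{-i}$ in $\mathcal H_i$.

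Consider a prefix of $\mathcal H\setminus\mathcal P$ with $S^*$-mass $\kappa$. Taking the largest $i\le K^2$ with $\kappa\le\rho^{-i}$ shows that its $S$-mass is at most $2\rho\kappa+2\delta$. Integrating over level sets, every nondecreasing $\phi:\mathbb R\to[0,1]$ therefore satisfies

$$\sum_{o\in\mathcal U}f_o\phi(x_o)\le2\rho\sum_{o\in\mathcal U^*}f_o\phi(x_o)+2\delta. \tag{8}$$

In particular, $S\cap\mathcal H$ has mass at most $2\rho(3K+1)\varphi+2\delta\le\sqrt\varphi\le1/2$. More than $2K$ of its options fail with probability at most $\varphi^K=\delta$.

Write $f_A=\prod_{o\in A}f_o$ and $x_A=\sum_{o\in A}x_o$. Then $\mathbb Eg(m+D)\le\delta+\Gamma(\mathcal U)$, where

$$\Gamma(\mathcal U)=\sum_{\substack{A\subseteq\mathcal P,\ k\ge0\\|A|+k\le2K}}\ \sum_{o_1,\dots,o_k\in\mathcal U}f_Af_{o_1}\cdots f_{o_k}\;g(m+x_A+x_{o_1}+\dots+x_{o_k}).$$

Apply (8) to one coordinate at a time. Every other coordinate has total weight at most one, before and after its replacement. Hence

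$$\Gamma(\mathcal U)\le(2\rho)^{2K}\Gamma(\mathcal U^*)+C_K\delta.$$

Next we remove repetitions from $\Gamma(\mathcal U^*)$. Terms that repeat a classless option contribute at most $C_K\delta$, because $\sum f_o^2\le\delta$ over such options in $\mathcal U^*$.

In every other term, replace each repeated occurrence by an unused pinned option of the same class. One is available, since a class that meets $\mathcal U^*$ has $2K$ pinned members. A replacement does not reduce the load, and it reduces the weight by a factor of at most $\rho$. The resulting set $B$ contains every option of the original term, so it arises from at most $C_K$ terms. Thus

$$\Gamma(\mathcal U^*)\le C_K\delta+C_K\rho^{2K}\sum_{B\subseteq S^*\cap\mathcal H,\ |B|\le2K}f_B\,g(m+x_B). \tag{9}$$

Suppose that $w>0$, $|B|\le2K$ and $r\le K$. The ordered $r$-tuples of distinct options in $(S^*\cap\mathcal H)\setminus B$ have total weight at least $\varphi^r$. Indeed, each successive choice excludes at most $3K-1$ options, which leaves mass at least $\varphi$. Adding such a tuple to $B$ raises its load by at least $rw$. Therefore the last sum in (9) is at most

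$$C_K\sum_{B'\subseteq S^*\cap\mathcal H}f_{B'}\,\mathbb P(Y^*<m+x_{B'}).$$

For $w=0$, this bound is immediate.

The head mass of $S^*$ is at most $1/2$, so $B'$ is exactly its set of failed head options with probability at least $f_{B'}/2$. The sum over $B'$ is consequently at most $2P(S^*)\le2\delta$. Since $\rho^{4K}=e^{4\lambda}$, (6) follows.

**Proof of (7).** Let $\Psi(\theta)=-\ln\mathbb Ee^{-\theta Y}$. Let $f_{\min}$ and $x_{\max}$ be the smallest failure probability and the largest load in the menus.

**Lemma 2.** *Suppose that $y>\mathrm{sc}(S^*)$ and $g(y)\le e^{-L}$, where $1\le L\le\Lambda$. Then some $\theta\in[0,\ln(2n/f_{\min})]$ satisfies*

$$J(\theta):=\Psi^*(\theta)-\theta y\ge L-14\omega\Lambda.$$

*Proof.* Define $d\mathbb Q_\theta/d\mathbb P=e^{\Psi^*(\theta)-\theta Y^*}$. The options remain independent under $\mathbb Q_\theta$. Let $\bar y$ and $\sigma^2$ be the mean and variance of $Y^*$ under this law, and put $I=\Psi^*(\theta)-\theta\bar y$. We first show that

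$$\theta^2\sigma^2\le4\lambda I\qquad\text{whenever }\theta w\le\lambda. \tag{10}$$

Both sides are sums over $S^*\setminus\mathcal H$, and options with $f_o=1$ contribute nothing. For any other option, put

$$a=\theta x_o,\qquad q(u)=\frac{f_o}{f_o+(1-f_o)e^{-u}},\qquad v=q(1-q).$$

It contributes $a^2v(a)$ to $\theta^2\sigma^2$ and $\int_0^au\,v(u)\,du$ to $I$. Since $|(\ln v)'|\le1$,

$$\int_0^au\,v(u)\,du\ge v(a)(a-1+e^{-a})\ge\frac{a^2v(a)}{a+2}.$$

This suffices when $a\le2\lambda$. When $a>2\lambda$, (5) gives $f_o>e^{-\lambda}$. Then $q\ge1/2$ on $[a/2,a]$, so $v$ is nonincreasing there and the integral is at least $\frac38a^2v(a)$. This proves (10).

Now take the least $\theta\ge0$ for which $\mathbb Q_\theta(Y^*<y)\ge1/2$ or $\theta w=\lambda$. The first condition fails at $0$. It holds at $\ln(2n/f_{\min})$, where all options of $S^*\setminus\mathcal H$ return zero with probability at least $1/2$. So $\theta$ lies in the stated range, and $\mathbb Q_\theta(Y^*<y)\le1/2$ by continuity.

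If equality holds, put $y'=y$ and $r=0$. Otherwise $\theta w=\lambda$, and we take a median $y'\ge y$ of $Y^*$ under $\mathbb Q_\theta$ and put $r=\lfloor(y'-y)/w\rfloor+1$. In both cases $y'$ is a median, and

$$|y'-\bar y|\le\sigma,\qquad \mathbb Q_\theta(Y^*<y+rw)\ge\tfrac12,\qquad r\lambda\le\theta(y'-y)+\lambda.$$

Chebyshev's inequality gives $\mathbb Q_\theta(Y^*\ge y'-3\sigma)\ge3/4$. Changing measure on the intersection of the two events yields

$$\varphi^r\,\mathbb P(Y^*<y+rw)\ge\tfrac14e^{-J-3\theta\sigma-\lambda}.$$

The left side is at most $g(y)$ if $r\le K$, and at most $\delta$ otherwise. Hence $L\le J+3\theta\sigma+\lambda+\ln4$.

Finally, $I\le J+\theta\sigma$, and (10) gives $\theta\sigma\le2\omega\sqrt{\Lambda I}\le\omega(I+\Lambda)$. Thus $\theta\sigma\le2\omega(J+\Lambda)$. Either $J\ge\Lambda\ge L$, or $L\le J+12\omega\Lambda+\lambda+\ln4\le J+14\omega\Lambda$. ∎

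We may restrict $\theta$ to a grid of polynomial size. If $\theta nx_{\max}<1$, then $J(\theta)\le1$, and we replace $\theta$ by $0$. Otherwise we round $\theta$ down to an integer power of $1-\omega$. Since $J$ is concave and $J(0)=0$, the new value satisfies $J\ge L-15\omega\Lambda$ in either case.

For $i\in[K]$, let $y_i$ be the largest integer with $g(y_i)\le e^{-i\lambda}$. If $y_i\le\mathrm{sc}(S^*)$, then $\mathbb P(Y<y_i)=0$. Otherwise, take the grid value $\theta_i$ obtained for $y=y_i$ and $L=i\lambda$, and add the statistic

$$-\ln\big(f_o+(1-f_o)e^{-\theta_ix_o}\big)\mathbf 1\{o\notin\mathcal H\}.$$

It is bounded by $\ln(1/f_{\min})$. Lemma 1 gives $\Psi(\theta_i)\ge\Psi^*(\theta_i)-1$, so Chernoff's bound yields

$$\mathbb P(Y<y_i)\le e^{1+15\omega\Lambda-i\lambda}.$$

Given an integer $y$, take the largest $i\in\{0,\dots,K\}$ with $g(y)\le e^{-i\lambda}$. Then $e^{-i\lambda}\le e^\lambda(g(y)+\delta)$. If $i=0$, the right side of (7) is at least one. If $i\ge1$, then $y\le y_i$, and (7) follows from the last display.

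### 2) Outage probabilities above $\delta_0$

Let $\gamma>0$ be a small rational constant, and put $M=\gamma^{-6}$. Implied constants are absolute, and $d_{\rm Kol}$ is the supremum distance between distribution functions.

Write the return of option $o$ as $c_o+d_o\xi_o$. Here $c_o$ is its likelier value, $d_o=\pm x_o$, and $\xi_o$ is Bernoulli with mean $v_o=\min\{f_o,1-f_o\}$. In this part, mass means $\sum v_o$. We use three classical results for independent variables.

- *Le Cam* [14]: Replacing the $\xi_o$ by Poisson variables with the same means changes their joint law by at most $\sum v_o^2$ in total variation.
- *Berry–Esseen* [15]: A sum of centered variables bounded by $w$, with total variance $\sigma^2$, is within $O(w/\sigma)$ of $\mathcal N(0,\sigma^2)$ in $d_{\rm Kol}$.
- *Kolmogorov–Rogozin* [15]: If all $|d_o|\ge w>0$, then $\sum d_o\xi_o$ lies in a given interval of length $L\ge w$ with probability $O\big(L/(w\sqrt{\sum v_o})\big)$.

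Order all options by nonincreasing load. Let $\mathcal H$ be the shortest prefix with $S^*$-mass at least $M$, and let $w$ be its last load. If there is no such prefix, take all options and $w=0$. Score an option by $c_o$ inside $\mathcal H$ and by its mean return outside. The return of $S$ is then $\mathrm{sc}(S)+V+Z$, where $V=\sum_{o\in S\cap\mathcal H}d_o\xi_o$ and $Z$ is the centered return outside $\mathcal H$.

Among the options of $\mathcal H$ with $v_o>\gamma/M$, pin the $O(M^2/\gamma)$ that belong to $S^*$ and delete the others. Order the remaining, unpinned options of $\mathcal H$ by $d_o$. Cut them into $O(M/\gamma)$ intervals, each of $S^*$-mass at most $\gamma$. Use one statistic per interval to match its mass within $\gamma^2/M$.

Place mass $v_o$ at the point $d_o$ for each selected unpinned head option. The measures obtained from $S$ and $S^*$ agree within $O(\gamma)$ on every half-line. Add mass at zero to give both the same total $W>0$, which preserves this bound. After normalization, their $k$-fold convolutions differ by $O(k\gamma/W)$ in $d_{\rm Kol}$. Averaging over $k\sim\mathrm{Poisson}(W)$ shows that the two compound Poisson laws differ by $O(\gamma)$. Le Cam's error is also $O(\gamma)$, and the pinned options coincide. Hence $d_{\rm Kol}(V,V^*)=O(\gamma)$.

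If $w=0$, then $Z=Z^*=0$. Otherwise, use one more statistic to ensure that $|\operatorname{Var}Z-\operatorname{Var}Z^*|\le w^2$. There are two cases.

- If $\operatorname{Var}Z^*\ge w^2/\gamma^2$, then Berry–Esseen gives $d_{\rm Kol}(Z,Z^*)=O(\gamma)$.
- Otherwise, $|Z|$ and $|Z^*|$ are at most $w/\gamma^2$, except with probability $O(\gamma^2)$. By Kolmogorov–Rogozin, $V^*$ lies in any interval of length $2w/\gamma^2$ with probability $O(\gamma^{-2}M^{-1/2})=O(\gamma)$. So $V^*+Z$ and $V^*+Z^*$ are both within $O(\gamma)$ of $V^*$ in $d_{\rm Kol}$, where the summands are taken independent.

In all cases, $d_{\rm Kol}(V+Z,V^*+Z^*)=O(\gamma)$. Since $\mathrm{sc}(S)\ge\mathrm{sc}(S^*)$, we obtain $P(S)\le\delta+O(\gamma)$. Choose $\gamma$ so that this error is at most $\delta_0((3/2)^\epsilon-1)$. Then $P(S)\le(3/2)^\epsilon\delta\le\delta^{1-\epsilon}$, which completes the proof of the Claim. ∎

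## Appendix B: Proof of Theorem 1

**(a)** The positive terms of (2) are those with $\nu\le k$, and $\sum_{\nu=2}^k(\nu-1)r^{\nu-2}=G_k(r)$.

**(b)** For $x>0$, define

$$\psi(x,w)=\alpha\int_0^{w_+}e^{-\alpha v/x}\,dv,\qquad H(z,x)=\sum_{\nu\ge2}h_\nu\,\psi(x,z-\nu).$$

Then $F(x)=H(s-x,x)$. For $z>2$, the function $H(z,\cdot)$ is positive, strictly increasing and strictly concave. Put

$$H_1(z,x)=H(z,x)-H(z-1,x),\qquad H_2(z,x)=H(z,x+1)-H(z,x).$$

Both are positive for $z>2$. The integral formula shows that $H$ and $H_2$ are nondecreasing in $z$. Moreover,

$$F(x+1)-F(x)=H_2(s-x-1,x)-H_1(s-x,x). \tag{11}$$

Let $A(z,x)=H(z-1,x)/H(z,x)$. We first prove, by a likelihood ratio comparison as in [16], that

$$A(z',y)\le A(z,x)\qquad\text{for }2<z'\le z,\ y\ge x. \tag{12}$$

With $h_1=0$, the number $A(z,x)$ is the average of the increasing sequence $h_{\nu-1}/h_\nu=\frac{\nu-2}{(\nu-1)p}$ under the weights $h_\nu\psi(x,z-\nu)$. For $\nu<z$, the ratio of the weights at $(z',y)$ to those at $(z,x)$ is

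$$\frac{\psi(y,z'-\nu)}{\psi(y,z-\nu)}\cdot\frac{\psi(y,z-\nu)}{\psi(x,z-\nu)}.$$

The first factor is nonincreasing in $\nu$, because $\psi(y,\cdot)$ is log-concave. So is the second, because the ratio $e^{-\alpha v/y}/e^{-\alpha v/x}$ of the integrands is nondecreasing in $v$. Reweighting by a nonincreasing factor cannot raise the average of an increasing sequence. This proves (12).

Let $U=H/H_2$. Applying (12) with $z'=z$ and $y=x+1$ gives

$$U(z,x)\le U(z-1,x)\qquad\text{for }z>3. \tag{13}$$

For $y\ge x+1$, we have $H(z,y)\ge H(z,x)+H_2(z,x)$ and $H_2(z,y)<H_2(z,x)$. Hence

$$U(z,y)>U(z,x)+1. \tag{14}$$

Now take $x$ and $y$ as in (b), and put $z=s-x$ and $z'=s-y$. If $z'\le3$, then $F(y+1)=0<F(y)$. Otherwise, choose $\hat z\in(z'-1,z']$ such that $z-1-\hat z$ is a nonnegative integer. Then

$$\begin{aligned}
\frac{H(z',y)}{H_2(z'-1,y)}&\ge U(\hat z,y)&&\text{by monotonicity in }z\\
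&\ge U(z-1,y)&&\text{by (13)}\\
&>U(z-1,x)+1&&\text{by (14)}\\
&\ge\frac{H(z-1,x)}{H_1(z,x)}+1=\frac1{1-A(z,x)}&&\text{by (11) and }F(x+1)\le F(x)\\
&\ge\frac1{1-A(z',y)}=\frac{H(z',y)}{H_1(z',y)}&&\text{by (12)}.
\end{aligned}$$

Thus $H_2(z'-1,y)<H_1(z',y)$, and (11) gives $F(y+1)<F(y)$.

**(c)** The inequality $F(x+1)\le F(x)$ holds at the last breakpoint, where both sides vanish. By (b), it holds at precisely the breakpoints $x\ge b$. Binary search therefore finds $b$.

Any maximizer $x^*$ lies in $(0,s-2)$. If $x^*\ge b+2$, then (b) with $x=b$ and $y=x^*-1$ gives $F(x^*)<F(x^*-1)$, a contradiction. If $x^*\le\min\{b-2,X-1\}$, then $F(x^*+1)\le F(x^*)$. Now (b) with $y=b-1$ contradicts the minimality of $b$.

This proves (3). The feasible part of that window lies in $(b-2,b+2)$ or in $(X-1,X]$, so it meets at most four pieces. ∎

## Appendix C: Proof of Theorem 2

**(a)** Let $f_j(x)=\mathbb P(T_j>t)$ under integer load $x$. This function is nondecreasing in $x$.

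It can also be evaluated to any number of bits in polynomial time. By (2), it suffices to evaluate sums $\sum_{\nu=2}^kh_\nu c^{k-\nu}$ with $c\in[0,1]$. Such a sum is the $(1,3)$ entry of

$$\begin{pmatrix}p_j&1-p_j&0\\0&p_j&1-p_j\\0&0&c\end{pmatrix}^{k}.$$

The matrix is substochastic, so repeated squaring needs only $O(\log k)$ extra bits.

Put $\eta=\epsilon/100$ and $r=1+\eta/n$. Let $I$ be the least integer with $r^{-I}\le\eta\delta/n$, and set $x_{j,0}=\ell_j$. For $1\le i\le I$, binary search with approximate evaluations finds an integer $x_{j,i}\in[0,\ell_j]$ with two properties:

- either $x_{j,i}=0$ or $f_j(x_{j,i})\le r^{-i}$;
- every larger admissible load $x$ has $f_j(x)>r^{-i-1}$.

The menu of node $j$ consists of the options $(x_{j,i},r^{-i})$. The loads of any selection $S$ then have true outage probability at most $P(S)$.

Conversely, consider a load $x$ with failure probability $f$. Take the largest $i\in[I]$ with $f\le r^{-i-1}$, or $i=0$ if there is none. Then $x_{j,i}\ge x$ and $r^{-i}\le r^2f+\eta\delta/n$.

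The outage probability is affine in each failure probability, with nonnegative intercept and slope in $[0,1]$. So if $t\ge t_\delta$, some selection satisfies

$$P(S^*)\le r^{2n}\delta+\eta\delta\le(1+4\eta)\delta\le2/3.$$

The Claim, applied with $(1+4\eta)\delta$ and $\epsilon/2$, then lists a selection with $P(S)\le(1+4\eta)\delta^{1-\epsilon/2}$. Since $\delta\le1/2$, this bound is smaller than $\delta^{1-\epsilon}$ by a factor of at least $1+\epsilon/4$.

By [11, Theorem 1.1 and Section 2.3], the distribution function of a sum of independent, explicitly given integer random variables has a deterministic fully polynomial approximation scheme with relative error. We can therefore accept every listed selection that meets the smaller bound, while accepting only selections with $P(S)\le\delta^{1-\epsilon}$. If none is accepted, then $t<t_\delta$.

**(b)** We first quantify the effect of extending the deadline.

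**Lemma 3.** *For integer loads, $\Delta$ as in (4), and $\kappa=1+\epsilon/4$,*

$$P_{\rm out}(t+\Delta;\tilde{\boldsymbol\ell})\le P_{\rm out}(t;\tilde{\boldsymbol\ell})^{\kappa}.$$

*Proof.* Consider a node with positive load, and put $c(u)=-\ln\mathbb P(T_j>u)$. We show that $c(t+\Delta)\ge\kappa c(t)$, and may assume that $c(t)>0$.

If $p_j=0$, then $c$ is convex and $c(0)=0$, so $\Delta\ge\epsilon t/2$ suffices.

If $p_j>0$, then $c(t)>0$ forces $2\tau_j+1/\mu_j<t$, so $\Delta\ge\tau_j$. The sequence $k\mapsto\mathbb P(T_j>t+k\tau_j)$ is the convolution of $(h_\nu)$ with a sampled survival function of a shifted exponential variable. Both sequences are log-concave without internal zeros, and convolution preserves this property [16]. Thus $k\mapsto c(t+k\tau_j)$ is convex on $\mathbb Z$, and it vanishes at $k=-\lfloor t/\tau_j\rfloor$. For $k=\lfloor\Delta/\tau_j\rfloor$, this gives

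$$c(t+\Delta)\ge\Big(1+\frac{k\tau_j}t\Big)c(t)\ge\Big(1+\frac\Delta{2t}\Big)c(t)\ge\kappa c(t).$$

Each relevant failure probability $f$ therefore falls to at most $f^\kappa$. It remains to use the inequality of [12]: replacing every $f$ by $f^\kappa$ lowers the probability $\pi$ of an increasing event in the failure indicators to at most $\pi^\kappa$. It follows by induction on the number of nodes from

$$f^\kappa a^\kappa+(1-f^\kappa)b^\kappa\le\big(fa+(1-f)b\big)^\kappa,\qquad a\ge b\ge0.$$

This last inequality holds because the increment of $u^\kappa$ over a step of length $f(a-b)$ is at least as large from $b$ as from $fb$. ∎

Let $\mu_{\max}=\max_j\mu_j$, and note that $t_\delta\ge1/\mu_{\max}$. By Markov's inequality, full loads are feasible at the deadline $\sum_j\mathbb ET_j/\delta$. Bisect between $0$ and this value, using part (a) with $\epsilon/5$. After polynomially many steps, we obtain a deadline $t$ and loads with

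$$t\le t_\delta+\frac\epsilon{4\mu_{\max}}\le\Big(1+\frac\epsilon4\Big)t_\delta,\qquad P_{\rm out}(t;\tilde{\boldsymbol\ell})\le\delta^{1-\epsilon/5}.$$

Output $\hat t=t+\Delta$. Since $(1-\epsilon/5)(1+\epsilon/4)\ge1$, Lemma 3 gives $P_{\rm out}(\hat t;\tilde{\boldsymbol\ell})\le\delta$.

If $\Delta=\epsilon t/2$, then $\hat t\le(1+\epsilon)t_\delta\le\frac32t_\delta$. Otherwise, $\Delta=\tau_j$ for a node appearing in (4). In that case $\hat t\le(1+\epsilon)t_\delta+\tau_{\max}$, and also

$$\hat t\le\frac32t-\frac1{2\mu_{\max}}\le\frac32t_\delta.\qquad∎$$

## Appendix D: Proof of Theorem 3

We may assume that $\epsilon<1/2$ is rational. Take a Subset Sum instance with positive integers $a_1,\dots,a_{n-1}$ and target $u_0\ge2$.

Create clients with capacities $a_j$ and erasure probability $1/(8n)$, and put $m=\sum_ja_j$. Add a server with a reliable link and capacity $u\in\{u_0-1,u_0\}$. Let $Q=(8n)^{2n}$, and give every node

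$$\tau_j=\alpha_j=1,\qquad \mu_j=\mu=4Q(m+u)/\epsilon.$$

Define

$$\pi(u)=\mathbb P\Big(\sum_{j<n}a_j\mathbf 1\{N_j>2\}>u\Big).$$

This is a multiple of $1/Q$, and it is at most $1/4$ by a union bound. Let $\delta=(k+\frac12)/Q$ for an integer $0\le k\le Q/4$.

Suppose that $\pi(u)>k/Q$. No client with $N_j>2$ contributes by time $3$. At that deadline, every allocation has outage probability at least $\pi(u)>\delta$. Hence $\hat t\ge t_\delta>3$.

Suppose instead that $\pi(u)\le k/Q$, and assign full loads. By Markov's inequality, some computation takes longer than $\epsilon$ with probability at most $2(m+u)/(\mu\epsilon)=1/(2Q)$. The outage probability at time $2+\epsilon$ is thus at most $\pi(u)+1/(2Q)\le\delta$. Hence $\hat t\le(3/2-\epsilon)(2+\epsilon)<3$.

The supposed algorithm therefore decides whether $\pi(u)\le k/Q$. Binary search on $k$ computes $\pi(u_0-1)$ and $\pi(u_0)$ exactly in polynomial time. Every subset of the clients equals $\{j:N_j>2\}$ with positive probability, so these two numbers differ exactly when some subset of the $a_j$ sums to $u_0$. This solves Subset Sum, and so P = NP. ∎
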